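# On the finite length of Gauss-Newton and descent iterations for regular convex composite problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gauss-Newton method for minimizing $h(F(x))$, with $h$ convex and $F$ smooth, accepts any solution of its subproblem that is at most $\xi$ times as long as a shortest one. We prove that a rule of this kind bounds the length of a path. For every $\xi\ge1$, successive $\xi$-approximate projections onto nested closed convex subsets of $\mathbb R^n$ travel at most $\Lambda(n,\xi)$ times the initial distance to the last set.

Two consequences follow for finite dimensional problems in which $h$ attains its minimum. Neither needs a growth condition on $h$. First, suppose that the Burke-Ferris regularity condition holds uniformly on a large enough ball on which $F'$ is bounded and uniformly continuous. Then the Gauss-Newton method with a small fixed radius converges, and the number of steps before its fast phase is bounded independently of the shape of $h$. Second, a sequence satisfying the usual sufficient decrease and relative error conditions has finite length whenever it has a regular cluster point. For a convex function with a minimizer, no cluster point has to be assumed.

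The Kurdyka-Łojasiewicz hypothesis, which convex functions can violate, is therefore unnecessary for the convergence of such sequences in finite dimensional convex minimization. An example shows that quasi-regularity cannot replace regularity in the underlying descent theorem.

**MSC:** 90C30; 90C25; 65K05; 49M15; 52A20

**Keywords:** Gauss-Newton method; convex composite optimization; approximate projections; finite length; semi-local convergence

## 1 Introduction

This paper studies the minimization of $h(F(x))$, where $h$ is convex and $F$ is smooth. The model covers convex inclusions, minimax problems, penalty methods and fixed point problems. When $F$ is the identity, it is convex minimization itself.

Burke and Ferris [1] analyzed a Gauss-Newton algorithm for this problem, recalled as (GNA) in Section 2, under a regularity condition. Their analysis was developed by Li and Wang [2], Li and Ng [3], Ferreira, Gonçalves and Oliveira [4], and Argyros, Cho and Hilout [5], with the aim of enlarging the set of admissible starting points. The semi-local theorems of [3–5] assume that the initial residual satisfies a Kantorovich condition, and that the linearized problem reaches $\operatorname{argmin}h$ inside the trust region from the first step on. The function $h$ then enters only through its set of minimizers.

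Once the steps are shortened by a radius, a line search or a proximal term, the iterates depend on all the sublevel sets of $h$. Convergence proofs then rely on weak sharp minima [1, 6], an error bound [7], or the Kurdyka-Łojasiewicz (KL) inequality [8–11]. Convexity implies none of these. A smooth convex function in the plane can violate the KL inequality [12], and exact line search and exact block minimization can fail to converge on smooth convex functions [13]. This raises the question whether convexity of $h$ and regularity are enough for methods that make sufficient decrease.

We show that they are. The starting point is the selection rule of (GNA), which allows a step to exceed the shortest one by an arbitrary fixed factor $\xi$. All spaces are finite dimensional, and $h$ attains its minimum.

* **(A)** For every $\xi$, a sequence of $\xi$-approximate projections onto nested closed convex sets has length at most a constant times its initial distance to the last set. The constant depends only on $\xi$ and the dimension (Theorem 2.4).
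* **(B)** Suppose that regularity holds uniformly on a large enough ball, and that $F'$ is bounded and uniformly continuous there. Then (GNA) with a small fixed radius converges without a Kantorovich condition. The iteration bound is the same for all $h$ with the same minimizers (Theorem 4.1).
* **(C)** The sufficient decrease and relative error conditions of Attouch, Bolte and Svaiter [9] imply finite length for every convex function with a minimizer. They do so for a convex composite function whenever the sequence has a regular cluster point (Theorem 5.4).

For convex problems, (C) gives convergence of the iterates of the cyclic block proximal gradient method, the variable metric forward-backward method and the cubic Newton method, under the usual smoothness and step size assumptions. The first is known to converge in value [14], and in iterates under the KL inequality [10]. Fejér-type proofs for the second restrict the variation of the metrics [15]. We know of no earlier proof for general convex functions without such restrictions.

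The closest earlier work concerns the case $\xi=1$ of (A). Exact projections form a self-contracted sequence, whose length is bounded by the theorem of Manselli and Pucci [16] in the form given in [17]. This has been applied to proximal gradient methods with a fixed metric [18]. Self-contracted curves in other norms are treated in [19]. Two relaxations of self-contractedness are studied in [20]. The length bound obtained there in general dimension requires the relaxation to be small, and one of the two classes contains bounded curves of infinite length in $\mathbb R^3$. Approximate projections need not be self-contracted, and (A) puts no restriction on $\xi$. This is what allows us to change the metric at every step and to pass through a nonlinear map $F$.

Section 2 recalls the algorithm and proves (A). Section 3 collects the facts about regularity that we use. Section 4 treats (GNA), and Section 5 treats general descent methods.

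## 2 Approximate projections and nested convex sets

We consider the problem
$$\min_{x\in\mathbb R^l}\ \phi(x):=h(F(x)),\tag{2.1}$$
where $h:\mathbb R^m\to\mathbb R$ is convex and $F:\mathbb R^l\to\mathbb R^m$ is continuously differentiable. We assume throughout that $\mathcal C:=\operatorname{argmin}h$ is nonempty. A point with $F(x)\in\mathcal C$ is called a *solution*. It is a global minimizer of (2.1).

The Euclidean norm of $\mathbb R^m$ or $\mathbb R^n$ is $|\cdot|$. The space $\mathbb R^l$ carries any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. We write $d(x,W)$ for the distance to a set and $U(x,R)$ for an open ball, where $R=\infty$ is allowed. The negative polar of $W$ is $W^\ominus=\{u:\langle u,w\rangle\le0\text{ for all }w\in W\}$. The *length* of a sequence is the sum of the distances between consecutive terms.

**Algorithm (GNA)** [1, 3, 5]. Fix $\xi\ge1$, $\Delta\in(0,\infty)$ and $x_0$. Let $\mathcal D_\Delta(x)$ be the set of minimizers of $h(F(x)+F'(x)d)$ over $\|d\|\le\Delta$. Given $x_k$, choose
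$$d_k\in\mathcal D_\Delta(x_k)\quad\text{with}\quad\|d_k\|\le\xi\,d\big(0,\mathcal D_\Delta(x_k)\big),\tag{2.2}$$
and put $x_{k+1}=x_k+d_k$. If $0\in\mathcal D_\Delta(x_k)$, the sequence is constant from then on.

The geometric counterpart of (2.2) is the following.

**Definition 2.1** Let $W_1\supseteq\dots\supseteq W_N$ be nonempty closed convex subsets of $\mathbb R^n$. Points $y_0,\dots,y_N$ form a sequence of *$\xi$-approximate projections* onto these sets if
$$y_{k+1}\in W_{k+1},\qquad|y_{k+1}-y_k|\le\xi\,d(y_k,W_{k+1})\qquad(0\le k<N).$$

We bound the length of such a sequence by induction on the dimension. Removing a dimension creates small errors, so the induction is carried out in a larger class.

**Definition 2.2** Let $0<c\le1$ and $0\le\varepsilon\le c/2$. A *$(c,\varepsilon)$-chain* in $\mathbb R^n$ consists of points $y_0,\dots,y_N$, vectors $v_0,\dots,v_{N-1}$ of norm at most one, and numbers $s_k\ge|y_{k+1}-y_k|$, such that
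$$\langle v_k,y_j-y_k\rangle\ge cs_k-\varepsilon(s_k+\dots+s_{j-1})\qquad(0\le k<j\le N).\tag{2.3}$$
Let $I=[p,q]$ be an interval of indices with $p<q$. Its *steps* are the indices $k$ with $p\le k<q$. With $k$ ranging over the steps of $I$ and $i,j$ over $I$, put
$$S(I)=\sum_ks_k,\qquad D(I)=\max_{i,j}|y_i-y_j|,\qquad G(I)=\max_{k,j}\big(cs_k+\langle v_k,y_k-y_j\rangle\big).$$

The restriction of a chain to an interval is a chain, and $S,D,G$ are monotone under inclusion of intervals. Taking $j=k+1$ in (2.3), and $j=k$ in the definition of $G$, we get for every step $k$ of $I$
$$cs_k\le2D(I),\qquad cs_k\le G(I)\le3D(I),\qquad D(I)\le S(I).\tag{2.4}$$

**Lemma 2.3** *For every $n\ge0$ and $c\in(0,1]$ there are $K_n\ge1$ and $\varepsilon_n\in(0,c/2]$ such that*
$$S(I)\le K_n\,G(I)$$
*for every interval $I$ of every $(c,\varepsilon_n)$-chain in $\mathbb R^n$. Both $K_n$ and $1/\varepsilon_n$ can be taken at most $(2/c)^{a_n}$, where $a_n$ depends only on $n$.*

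*Proof* For $n=0$, (2.4) gives $S(I)=0$, and we take $K_0=1$, $\varepsilon_0=c/2$.

Let $n\ge1$ and write $K=K_{n-1}$. Define
$$\alpha=\frac1{2n}\min\Big\{\frac{\varepsilon_{n-1}}2,\frac1{2K}\Big\},\qquad E=6K+\frac2c,\qquad A=\frac{8E}\alpha\Big(\frac6\alpha\Big)^n,$$
$$\theta=\frac1{2A+2},\qquad Q=\Big(\frac3{\theta\alpha}\Big)^n,\qquad\varepsilon_n=\min\Big\{\frac{\varepsilon_{n-1}}2,\frac1{8EAQ}\Big\}.$$
Recall that for $0<\delta\le1$ the closed unit ball of $\mathbb R^n$ has a $\delta$-net with at most $(3/\delta)^n$ points.

Fix a $(c,\varepsilon_n)$-chain. Let $P(I)$ be the convex hull of $0$ and of the vectors $v_k$, where $k$ is a step of $I$. Call $I$ *fat* if $P(I)$ contains a closed ball of radius $\alpha$, and *thin* otherwise.

*Step 1. If $I$ is thin, then*
$$S(I)\le2K\,G(I)\le6K\,D(I).\tag{2.5}$$

By John's theorem [21], a convex body in $\mathbb R^n$ contains an ellipsoid whose $n$-fold dilate about its center contains the body. Hence $P(I)$ has width at most $2n\alpha$ in some unit direction $e$. The same is true if $P(I)$ has empty interior. Since $0\in P(I)$, we have $|\langle v_k,e\rangle|\le2n\alpha$ for every step $k$ of $I$.

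Project the points and vectors belonging to $I$ orthogonally onto $e^\perp$, and keep the numbers $s_k$. Each product $\langle v_k,y_j-y_k\rangle$ changes by at most $2n\alpha|y_j-y_k|$. As $\varepsilon_n+2n\alpha\le\varepsilon_{n-1}$, the result is a $(c,\varepsilon_{n-1})$-chain in dimension $n-1$. The induction hypothesis gives
$$S(I)\le K\big(G(I)+2n\alpha D(I)\big)\le KG(I)+\tfrac12S(I),$$
and (2.5) follows.

*Step 2. Every interval satisfies*
$$D(I)\le A\,G(I).\tag{2.6}$$

Write $G=G(I)$. Starting at the left end of $I$, cut off consecutive intervals $J$, each as short as possible subject to $S(J)>2KG$. What remains at the right end has $S\le2KG$. If no interval is cut off, then $D(I)\le2KG$ and (2.6) holds.

Otherwise, each $J$ is fat by Step 1, because $G(J)\le G$. By minimality and (2.4),
$$S(J)\le2KG+G/c\le(E-1)G.$$
Let $b_J$ be the first point of $J$. For a step $k$ of $J$ and any $j\in I$,
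$$\langle v_k,y_j-b_J\rangle=\langle v_k,y_j-y_k\rangle+\langle v_k,y_k-b_J\rangle\ge-G-S(J)\ge-EG.$$
By convexity, $\langle v,y_j-b_J\rangle\ge-EG$ for all $v\in P(J)$.

Fix an $\alpha/2$-net of the unit ball with at most $(6/\alpha)^n$ points. Label each $J$ by a net point $w$ such that the closed ball of radius $\alpha/2$ about $w$ lies in $P(J)$. If $J$ and $J'$ have the same label, then $|\langle v,b_J-b_{J'}\rangle|\le EG$ for all $v$ in that ball. Therefore $|b_J-b_{J'}|\le2EG/\alpha$.

Every point of the polygonal line through the $y_j$, $j\in I$, is within $2EG$ of some $b_J$. The line is thus covered by at most $(6/\alpha)^n$ closed balls of radius $4EG/\alpha$. It is connected, so its diameter is at most the sum of their diameters. This is (2.6).

*Step 3. Every interval satisfies*
$$S(I)\le6EAQ\,D(I).\tag{2.7}$$

Now cut $I$ from the left into consecutive intervals $J$, each as short as possible subject to $S(J)>6KD(J)$. What remains has $S\le6KD(I)$. Each $J$ is fat by Step 1. By minimality, (2.4) and (2.6),
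$$S(J)\le E\,D(J)\le EA\,G(J).\tag{2.8}$$

For $J=[p,q]$, choose a pair $(k,j)$ attaining $G(J)$, and call $j$ the *marked index* of $J$. Let $t\in I$ with $t\ge q$. By (2.3),
$$\langle v_k,y_t-y_j\rangle\ge G(J)-\varepsilon_nS([p,t]).$$
For every step $i$ of $J$, (2.3) also gives
$$\langle v_i,y_t-y_j\rangle=\langle v_i,y_t-y_i\rangle+\langle v_i,y_i-y_j\rangle\ge-\varepsilon_nS([p,t])-D(J).$$
The last bound holds with any vector of $P(J)$ in place of $v_i$. Since $D(J)\le AG(J)$ and $1-\theta-\theta A=\frac12$, we obtain
$$\langle w,y_t-y_j\rangle\ge\tfrac12G(J)-\varepsilon_nS([p,t])\qquad\text{for all }w\in(1-\theta)v_k+\theta P(J).\tag{2.9}$$
This set of vectors lies in the unit ball and contains a closed ball of radius $\theta\alpha$. It therefore contains a point of a fixed $\theta\alpha$-net with at most $Q$ points. Use such a point as the label of $J$.

Let $J_1,\dots,J_r$ be the intervals with a given label $w$, in increasing order. Let $p_i$ be the left end of $J_i$ and $j_i$ its marked index, and let $j_{r+1}$ be the right end of $I$. Apply (2.9) to $J_i$ with $t=j_{i+1}$, and add the inequalities. The left sides telescope, and each step belongs to at most two of the intervals $[p_i,j_{i+1}]$. Hence
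$$\tfrac12\sum_{i=1}^rG(J_i)\le D(I)+2\varepsilon_nS(I).$$
Summing over the labels and using (2.8), we get
$$S(I)\le6KD(I)+2EAQ\big(D(I)+2\varepsilon_nS(I)\big)\le3EAQ\,D(I)+\tfrac12S(I).$$
This proves (2.7).

By (2.6) and (2.7), we may take $K_n=6EA^2Q$. The numbers $K_n$ and $1/\varepsilon_n$ are bounded by polynomials in $K_{n-1}$, $1/\varepsilon_{n-1}$ and $1/c$ that depend only on $n$. The last assertion follows by induction. □

**Theorem 2.4** *For every $n\ge1$ and $\xi\ge1$ there are constants $K\in[1,(2\xi)^{a_n}]$ and $\Lambda=\Lambda(n,\xi)\ge1$ such that every sequence of $\xi$-approximate projections onto closed convex sets $W_1\supseteq\dots\supseteq W_N$ in $\mathbb R^n$ satisfies*
$$\sum_{k<N}|y_{k+1}-y_k|\le K\max_{0\le j\le N}d(y_j,W_N)\tag{2.10}$$
*and*
$$\sum_{k<N}|y_{k+1}-y_k|\le\Lambda\,d(y_0,W_N).\tag{2.11}$$

*Proof* Put $c=1/\xi$ and $s_k=|y_{k+1}-y_k|$. If $y_k\notin W_{k+1}$, let $v_k$ be the unit vector pointing from $y_k$ to its nearest point in $W_{k+1}$. Otherwise $s_k=0$, and we put $v_k=0$. In both cases
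$$\langle v_k,y-y_k\rangle\ge d(y_k,W_{k+1})\ge cs_k\qquad(y\in W_{k+1}).$$
These data form a $(c,0)$-chain. For $y\in W_N$ we have
$$cs_k+\langle v_k,y_k-y_j\rangle\le\langle v_k,y-y_j\rangle\le|y-y_j|.$$
Lemma 2.3 therefore gives (2.10) with $K=K_n$.

To prove (2.11), place the origin at the point of $W_N$ nearest to $y_0$. Put $T_q=|y_0|+\sum_{k<q}s_k$, so that $|y_j|\le T_q$ for $j\le q$. Since $0\in W_{q+1}$, we have $s_q\le\xi|y_q|$, and hence $T_{q+1}\le2\xi T_q$.

Let $q_0=0$, and let $q_{i+1}$ be the first index $q\le N$ with $T_q>2KT_{q_i}$, as long as one exists. If $q_r$ is the last index so defined, then
$$T_N\le(4K\xi)^{r+1}|y_0|.\tag{2.12}$$
It remains to bound $r$.

For $1\le i\le r$, the length of $y_0,\dots,y_{q_i}$ is $T_{q_i}-T_0\ge T_{q_i}/2$. By (2.10) there is a point $b_i=y_{j_i}$ with $j_i\le q_i$ and
$$d(b_i,W_{q_i})\ge\frac{T_{q_i}}{2K}.\tag{2.13}$$
As $0\in W_{q_i}$, it follows that $T_{q_{i-1}}<|b_i|\le T_{q_i}$. In particular $j_i>q_{i-1}$.

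Let $i<i'\le r$. Then $b_{i'}\in W_{q_i}$ and $|b_{i'}|>|b_i|$. By convexity, $(|b_i|/|b_{i'}|)\,b_{i'}\in W_{q_i}$, and (2.13) gives
$$\left|\frac{b_i}{|b_i|}-\frac{b_{i'}}{|b_{i'}|}\right|\ge\frac1{2K}.$$
The unit sphere contains at most $(4K+1)^n$ points with this separation. Thus $r\le(4K+1)^n$, and (2.12) proves (2.11). □

**Remark 2.5** (1) The telescoping in Step 3 is a discrete form of the mean width argument of [16, 17]. For a self-contracted curve, that argument applies at every point, because the rest of the curve is seen inside a pointed cone. Here the rest of the sequence is only known to lie in a half-space, and Steps 1 and 2 produce the intervals on which telescoping is possible. A different induction on dimensions is used in [19].

(2) The constant $\Lambda$ must depend on $n$. The points $y_k=e_1+\dots+e_k$, $0\le k\le n$, are exact projections onto the sets $W_k=\{y:\langle e_i,y\rangle\ge1,\ i\le k\}$. Hence $\Lambda(n,1)\ge\sqrt n$.

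(3) Although $K$ is polynomial in $\xi$, the constant $\Lambda$ grows at least exponentially, already in the plane. In complex notation, let $y_k=2^ke^{ik\pi/(2N)}$, and let $W_k$ be the closed sector of arguments $[k\pi/(2N),\pi/2]$. Then $d(y_k,W_{k+1})\ge2^k/N$, $|y_{k+1}-y_k|\le3\cdot2^k$ and $d(y_0,W_N)=1$. Hence $\Lambda(2,3N)\ge2^N-1$.

## 3 Regular points and error bounds

The facts in this section are standard in substance (see [1, 3, 22]). We include proofs in the form needed later. Put
$$\mathcal D(x)=\{d\in\mathbb R^l:F(x)+F'(x)d\in\mathcal C\}.$$

**Definition 3.1** (1) A point $x$ is *regular* [1] if $\ker(F'(x)^T)\cap(\mathcal C-F(x))^\ominus=\{0\}$.

(2) Let $\beta,M>0$ with $\beta M\ge1$. The problem is *$(\beta,M)$-regular* on a set $U$ if, for every $x\in U$,
$$\|F'(x)\|\le M\quad\text{and}\quad|u|\le\beta\|F'(x)^Tu\|_*\ \text{ for all }u\in(\mathcal C-F(x))^\ominus.\tag{3.1}$$

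**Remark 3.2** (1) Every compact set of regular points has a neighborhood on which the problem is $(\beta,M)$-regular for some $\beta,M$. Otherwise there would be points $x_i$ tending to a regular point, and unit vectors $u_i\in(\mathcal C-F(x_i))^\ominus$ with $F'(x_i)^Tu_i\to0$. A cluster point of $\{u_i\}$ would contradict regularity.

(2) A point at which $F'(x)$ is onto is regular. If $F$ is the identity of a Euclidean space, the problem is $(1,1)$-regular everywhere.

(3) Robinson's condition and a center condition, as used in [5], imply (3.1). Let $\mathcal C$ be a cone, and suppose that for each unit vector $y$ there is $d$ with $\|d\|\le\beta_0$ and $F'(x_0)d\in y+\mathcal C$. Suppose also that $\|F'(x)-F'(x_0)\|\le\gamma<1/\beta_0$ on $U$. A unit vector $u\in(\mathcal C-F(x))^\ominus$ lies in $\mathcal C^\ominus$, and the choice $y=-u$ gives $\langle u,F'(x)d\rangle\le-1+\beta_0\gamma$. So one can take $\beta=\beta_0/(1-\beta_0\gamma)$.

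(4) Every $u\in\partial h(F(x))$ belongs to $(\mathcal C-F(x))^\ominus$.

**Lemma 3.3** *Let the problem be $(\beta,M)$-regular on $U(x_0,R)$, and let $x\in U(x_0,R)$.*

(1) *The set $\mathcal D(x)$ is nonempty, and $d(0,\mathcal D(x))\le\beta\,d(F(x),\mathcal C)$.*

(2) *If $W\supseteq\mathcal C$ is closed and convex and $\|x-x_0\|+\beta\,d(F(x),W)<R$, then*
$$d\big(x,F^{-1}(W)\big)\le\beta\,d(F(x),W).$$

*Proof* At a point $y\notin W$, the distance to a closed convex set $W$ is differentiable. Its gradient is a unit vector in $(W-y)^\ominus$.

(1) Let $\beta'>\beta$, and let $d$ minimize $\beta'd(F(x)+F'(x)d,\mathcal C)+\|d\|$. Then $\|d\|\le\beta'd(F(x),\mathcal C)$. Suppose that $y=F(x)+F'(x)d\notin\mathcal C$, and let $u$ be the gradient of $d(\cdot,\mathcal C)$ at $y$. Then $-\beta'F'(x)^Tu$ is a subgradient of the norm at $d$. Hence $\beta'\|F'(x)^Tu\|_*\le1$ and $\langle u,y-F(x)\rangle\le0$. The second inequality shows that $u\in(\mathcal C-F(x))^\ominus$, so the first contradicts (3.1). Thus $d\in\mathcal D(x)$. Let $\beta'\downarrow\beta$.

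(2) Choose $\beta'>\beta$ with $\|x-x_0\|+\beta'd(F(x),W)<R$. Let $x'$ minimize $\beta'd(F(x'),W)+\|x'-x\|$. Then $\|x'-x\|\le\beta'd(F(x),W)$, so $x'\in U(x_0,R)$. If $F(x')\notin W$, the gradient $u$ of $d(\cdot,W)$ at $F(x')$ lies in $(\mathcal C-F(x'))^\ominus$ and satisfies $\beta'\|F'(x')^Tu\|_*\le1$. This contradicts (3.1). Thus $F(x')\in W$, and we let $\beta'\downarrow\beta$. □

An estimate as in (1) on a ball about $x_0$ is what Li and Ng [3] call *quasi-regularity* of $x_0$. It is weaker than regularity.

## 4 Semi-local convergence of (GNA) without a Kantorovich condition

Put $r_0=d(F(x_0),\mathcal C)$. Let $\omega\ge0$ be a nondecreasing function such that
$$|F(x+d)-F(x)-F'(x)d|\le\omega(\|d\|)\,\|d\|\tag{4.1}$$
whenever $x,x+d\in U(x_0,R)$ and $\|d\|\le\Delta$. The modulus of continuity of $F'$ on the ball is one such function. If $F'$ is $L$-Lipschitz there, we may take $\omega(t)=Lt/2$.

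**Theorem 4.1** *Let the problem be $(\beta,M)$-regular on $U(x_0,R)$, let (4.1) hold, and put $\Lambda=\Lambda(m,3\beta M)$. Suppose that*
$$\xi\beta\,\omega(\Delta)\le\tfrac12,\qquad R>2\beta\Lambda r_0+2\Delta.\tag{4.2}$$
*Then every sequence generated by (GNA) stays in $U(x_0,R)$, has length at most $2\beta\Lambda r_0+2\Delta$, and converges to a solution. There is an index*
$$N\le\frac{2\beta\Lambda r_0}{\Delta}\tag{4.3}$$
*such that, for all $k\ge N$,*
$$F(x_k)+F'(x_k)d_k\in\mathcal C,\qquad\|d_{k+1}\|\le\xi\beta\,\omega(\|d_k\|)\,\|d_k\|\le\tfrac12\|d_k\|.\tag{4.4}$$

*Proof* We follow the linearized values
$$z_0=F(x_0),\qquad z_{k+1}=F(x_k)+F'(x_k)d_k,$$
and the closed convex sets $W_k=\{y:h(y)\le h(z_k)\}$, all of which contain $\mathcal C$.

Suppose that $q\ge1$, that $z_1,\dots,z_q\notin\mathcal C$, and that $x_0,\dots,x_{q-1}\in U(x_0,R)$. Let $k<q$. The optimality condition for $d_k$ gives a subgradient $u$ of $h$ at $z_{k+1}$ such that $d_k$ minimizes $\langle F'(x_k)^Tu,d\rangle$ over $\|d\|\le\Delta$. It is nonzero because $z_{k+1}\notin\mathcal C$. After scaling $u$ to unit length, we have
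$$\langle u,y-z_{k+1}\rangle\le0\quad(y\in W_{k+1}),\qquad\langle u,F(x_k)-z_{k+1}\rangle=\Delta\|F'(x_k)^Tu\|_*.$$
These two relations show that $u\in(\mathcal C-F(x_k))^\ominus$. Hence $\langle u,F(x_k)-z_{k+1}\rangle\ge\Delta/\beta$ by (3.1).

By (4.1) and (4.2), $|z_k-F(x_k)|\le\Delta/(2\beta)$. It follows that $\langle u,z_k-y\rangle\ge\Delta/(2\beta)$ for all $y\in W_{k+1}$, so
$$d(z_k,W_{k+1})\ge\frac\Delta{2\beta}.\tag{4.5}$$
In particular $h(z_k)>h(z_{k+1})$, and the sets $W_1,\dots,W_q$ are nested. Moreover,
$$|z_{k+1}-z_k|\le M\Delta+\frac\Delta{2\beta}\le3\beta M\,d(z_k,W_{k+1}).$$
Thus $z_0,\dots,z_q$ is a sequence of $3\beta M$-approximate projections. Theorem 2.4 and (4.5) give
$$\frac{q\Delta}{2\beta}\le\sum_{k<q}|z_{k+1}-z_k|\le\Lambda\,d(z_0,W_q)\le\Lambda r_0.$$
Therefore $\|x_q-x_0\|\le q\Delta\le2\beta\Lambda r_0$, and $x_q\in U(x_0,R)$. By induction on $q$, there is a first index $N\ge0$ with $z_{N+1}\in\mathcal C$, and it satisfies (4.3).

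Now suppose that $z_{k+1}\in\mathcal C$ and $x_k,x_{k+1}\in U(x_0,R)$. By Lemma 3.3(1) and (4.1),
$$d\big(0,\mathcal D(x_{k+1})\big)\le\beta\,\omega(\|d_k\|)\,\|d_k\|\le\Delta/2.$$
Hence $\mathcal D_\Delta(x_{k+1})$ is the part of $\mathcal D(x_{k+1})$ in the closed ball of radius $\Delta$, and both sets have the same distance from $0$. So $z_{k+2}\in\mathcal C$, and (2.2) gives the inequalities in (4.4).

The steps from $N$ on therefore add up to at most $2\Delta$. By (4.2) the iterates stay in the ball, so the induction continues for all $k\ge N$. The sequence converges to some $x^\star$, and $F(x^\star)=\lim z_k\in\mathcal C$. □

**Remark 4.2** (1) If $F'$ is $L$-Lipschitz on the ball, the first condition in (4.2) holds for $\Delta=1/(\xi\beta L)$. Then
$$N\le2\Lambda\xi\beta^2Lr_0,\qquad\|d_{N+j}\|\le2\Delta\cdot2^{-2^j}\quad(j\ge0).$$
The Kantorovich number $\beta^2Lr_0$, which has to be small in [3–5], now bounds the number of steps before quadratic convergence begins.

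(2) Suppose that the problem is $(\beta,M)$-regular on all of $\mathbb R^l$ and that $F'$ is uniformly continuous. Then one radius $\Delta$ gives convergence from every starting point and for every convex $h$ with $\operatorname{argmin}h=\mathcal C$. No line search or acceptance test is used.

(3) The order $r_0/\Delta$ in (4.3) is exact, since $r_0\le|z_{N+1}-F(x_0)|\le M(N+1)\Delta$. For equations with a norm as outer function, counts of order $\beta^2Lr_0$ are known for regularized Gauss-Newton methods [23, 24]. The new feature of (4.3) is that it holds for every convex $h$ with one constant.

(4) Theorem 4.1 does not contain the theorems of [3–5]. Those need only quasi-regularity, and on a smaller ball, but they require a Kantorovich condition.

## 5 General descent conditions

In this section $\mathbb R^l$ is Euclidean. The function $h$ may take the value $+\infty$. It is proper, lower semicontinuous and convex, with $\mathcal C\ne\emptyset$. The results of Section 3 remain valid with the same proofs.

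**Definition 5.1** A sequence $\{x_k\}$ is a *$\xi$-descent sequence* for $\phi$ if the values $\phi(x_k)$ are finite and nonincreasing and, for every $k$,
$$\|x_{k+1}-x_k\|\le\xi\,d\big(x_k,\{x:\phi(x)\le\phi(x_{k+1})\}\big).\tag{5.1}$$

In words, no step is more than $\xi$ times as long as a shortest step that does equally well. For example, let $\phi$ be convex and differentiable, and let the sequence stop at a minimizer if it reaches one. Then the condition
$$\phi(x_k)-\phi(x_{k+1})\ge c\,\|\nabla\phi(x_k)\|\,\|x_{k+1}-x_k\|,\qquad 0<c\le1,$$
of Absil, Mahony and Andrews [8] implies (5.1) with $\xi=1/c$. That condition holds for Armijo steps along any directions that make a uniformly acute angle with $-\nabla\phi(x_k)$.

**Theorem 5.2** *Let the problem be $(\beta,M)$-regular on $U(x_0,R)$, and let $\xi\ge1$. Put*
$$\Lambda=\Lambda(m,\xi\beta M),\qquad\rho=\xi\beta\Lambda\,d(F(x_0),\mathcal C),$$
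*and suppose that $R>3\rho$. Let the values $\phi(x_k)$ be finite and nonincreasing, and let (5.1) hold for every $k$ with $x_k\in U(x_0,R)$. Then $\{x_k\}$ has length at most $\rho$.*

*Proof* Put $y_k=F(x_k)$, $W_k=\{y:h(y)\le\phi(x_k)\}$ and $r_0=d(y_0,\mathcal C)$. We prove by induction on $N$ that
$$\|x_{k+1}-x_k\|\le\xi\beta\,d(y_k,W_{k+1}),\qquad|y_{k+1}-y_k|\le M\|x_{k+1}-x_k\|\qquad(k<N).\tag{5.2}$$
There is nothing to prove for $N=0$. If (5.2) holds, then $y_0,\dots,y_N$ is a sequence of $\xi\beta M$-approximate projections. Since $\mathcal C\subseteq W_N$ and $d(y_k,W_{k+1})\le|y_{k+1}-y_k|$, Theorem 2.4 gives
$$\sum_{k<N}|y_{k+1}-y_k|\le\Lambda r_0,\qquad\sum_{k<N}\|x_{k+1}-x_k\|\le\rho.\tag{5.3}$$
Hence $\|x_N-x_0\|\le\rho$ and $d(y_N,W_{N+1})\le d(y_N,\mathcal C)\le2\Lambda r_0$. Lemma 3.3(2) therefore applies to $x_N$ and $W_{N+1}$. With (5.1), it gives
$$\|x_{N+1}-x_N\|\le\xi\beta\,d(y_N,W_{N+1})\le2\rho.$$
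So $x_{N+1}\in U(x_0,R)$, and the mean value inequality gives the second part of (5.2) for $k=N$. Thus (5.3) holds for all $N$. □

**Corollary 5.3** *Let $\{x_k\}$ be a $\xi$-descent sequence.*

(1) *If $F$ is the identity, its length is at most $\Lambda(l,\xi)\,d(x_0,\mathcal C)$.*

(2) *If one of its cluster points is a regular solution, it has finite length and converges to that point.*

*Proof* Part (1) is Theorem 2.4 applied to the sublevel sets of $h$. For (2), use Remark 3.2(1) and restart the sequence at an iterate so close to the cluster point that Theorem 5.2 applies. □

We now turn to the conditions of [9], which are (5.4) and (5.5) below with $p=1$. The set $F'(x)^T\partial h(F(x))$ is the usual subdifferential of $\phi$ when $h$ is finite or $F$ is the identity.

**Theorem 5.4** *Let $a,b,p>0$ and $\phi(x_0)<\infty$. Suppose that, for every $k\ge0$,*
$$\phi(x_{k+1})+a\|x_{k+1}-x_k\|^{p+1}\le\phi(x_k),\tag{5.4}$$
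$$\|F'(x_{k+1})^Tu_{k+1}\|\le b\|x_{k+1}-x_k\|^p\quad\text{for some }u_{k+1}\in\partial h(F(x_{k+1})).\tag{5.5}$$
*Suppose also that either*

(i) *$F$ is the identity, or*

(ii) *$\{x_k\}$ has a cluster point that is regular.*

*Then $\{x_k\}$ has finite length and converges to a solution.*

*Proof* Put $t_k=\|x_{k+1}-x_k\|$. Since $\phi$ is bounded below, (5.4) gives $t_k\to0$.

In case (ii), let $x^\star$ be a regular cluster point, and choose $\delta>0$ such that the problem is $(\beta,M)$-regular on $U(x^\star,3\delta)$. In case (i), take $\beta=M=1$ and $\delta=\infty$, so that all balls below are the whole space. By Remark 3.2(4) and (5.5),
$$|u_k|\le\beta b\,t_{k-1}^p\qquad\text{whenever }k\ge1\text{ and }x_k\in U(x^\star,3\delta).\tag{5.6}$$
In case (ii), it follows that $\phi(x_k)-\min h\le|u_k|\,d(F(x_k),\mathcal C)$ tends to zero along a subsequence converging to $x^\star$. By lower semicontinuity, $x^\star$ is a solution.

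Call an index $k\ge1$ *long* if $t_k>t_{k-1}/2$. If there are only finitely many long indices, then $\sum t_k<\infty$. Otherwise list them as $k_0<k_1<\cdots$, omitting finitely many so that $2t_{k_i}\le\delta$ for all $i$. Put $w_i=x_{k_i}$. Between two long indices each step is at most half the preceding one, so
$$\|w_{i+1}-w_i\|\le\sum_{k_i\le k<k_{i+1}}t_k\le2t_{k_i}.\tag{5.7}$$

Let $\xi=\max\{1,2^{p+1}\beta bM/a\}$. We claim that
$$2t_{k_i}\le\xi\|x-w_i\|\qquad\text{if }w_i\in U(x^\star,2\delta)\text{ and }\phi(x)\le\phi(w_{i+1}).\tag{5.8}$$
This is clear if $\|x-w_i\|\ge\delta$. Otherwise $x\in U(x^\star,3\delta)$. With $k=k_i$, the subgradient inequality, (5.4) and (5.6) give
$$a\,t_k^{p+1}\le\phi(x_k)-\phi(x)\le|u_k|\,|F(x_k)-F(x)|\le2^p\beta bM\,t_k^p\,\|x-x_k\|.$$
Since $t_k>0$, the claim follows.

By (5.7) and (5.8), the sequence $\{w_i\}$ satisfies (5.1) whenever $w_i\in U(x^\star,2\delta)$. In case (i), it has finite length by Corollary 5.3(1).

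In case (ii), (5.7) and $t_k\to0$ show that $x^\star$ is a cluster point of $\{w_i\}$. Choose $w_{i_0}\in U(x^\star,\delta)$ with $d(F(w_{i_0}),\mathcal C)$ so small that Theorem 5.2 applies on $U(w_{i_0},\delta)$. From $i_0$ on, the sequence $\{w_i\}$ stays in $U(x^\star,2\delta)$ and has finite length.

In both cases, (5.8) with $x=w_{i+1}$ gives $\sum_it_{k_i}<\infty$, and then (5.7) gives $\sum_kt_k<\infty$. The limit of $\{x_k\}$ is a regular cluster point, and we showed above that such a point is a solution. □

**Corollary 5.5** *Let $f$ be a proper lower semicontinuous convex function on $\mathbb R^l$ that has a minimizer. Let $f(x_0)<\infty$ and $L>0$. Each of the following methods generates a sequence of finite length that converges to a minimizer of $f$.*

(1) *Block proximal gradient method. Here $f(x)=f_0(x)+\sum_{i=1}^qg_i(x^i)$, the function $f_0$ is convex with $L$-Lipschitz gradient, and the $g_i$ are proper, lower semicontinuous and convex. One iteration updates each block once, in any order, by*
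$$x^i\leftarrow\operatorname{prox}_{g_i/L}\big(x^i-L^{-1}\nabla_if_0(x)\big).$$

(2) *Variable metric forward-backward method. Here $f=f_0+g$, with $f_0$ and $g$ as in (1), and $x_{k+1}$ minimizes*
$$g(x)+\langle\nabla f_0(x_k),x-x_k\rangle+\tfrac12\langle B_k(x-x_k),x-x_k\rangle.$$
*The symmetric matrices $B_k$ are arbitrary subject to $LI\preceq B_k\preceq\mu I$, for a fixed $\mu$.*

(3) *Cubic Newton method [25]. Here $f$ has an $L$-Lipschitz Hessian, and $x_{k+1}$ minimizes the sum of the second order Taylor polynomial at $x_k$ and $\frac L6\|x-x_k\|^3$.*

*Proof* We verify (5.4) and (5.5) for $h=f$ and $F$ the identity. Write $d=x_{k+1}-x_k$.

In (1), let $\hat x$ be the point at which block $i$ is updated. Then $-\nabla_if_0(\hat x)-Ld^i\in\partial g_i(x_{k+1}^i)$. By the descent lemma, this update lowers $f$ by at least $\frac L2\|d^i\|^2$. The vectors $\nabla_if_0(x_{k+1})-\nabla_if_0(\hat x)-Ld^i$ have norm at most $2L\|d\|$ and are the blocks of a subgradient of $f$ at $x_{k+1}$. We may take $p=1$, $a=L/2$ and $b=2L\sqrt q$.

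In (2), $-\nabla f_0(x_k)-B_kd\in\partial g(x_{k+1})$. The same argument gives $p=1$, $a=L/2$ and $b=L+\mu$.

In (3), it is shown in [25] that $f(x_k)-f(x_{k+1})\ge\frac L{12}\|d\|^3$ and $\|\nabla f(x_{k+1})\|\le L\|d\|^2$. We take $p=2$. □

The next result concerns the Levenberg-Marquardt, or prox-linear, form of the Gauss-Newton method. At a regular cluster point, it dispenses with the growth, error bound and definability assumptions used in [6, 7, 11] to obtain convergence of the iterates.

**Corollary 5.6** *Let $h$ be finite and $L_h$-Lipschitz, and let $F'$ be $L$-Lipschitz. Let $B_k$ be symmetric matrices with $\lambda I\preceq B_k\preceq\mu I$, where $\lambda>0$ and $\lambda\ge L_hL$. Let $x_{k+1}=x_k+d_k$, where $d_k$ minimizes*
$$h\big(F(x_k)+F'(x_k)d\big)+\tfrac12\langle B_kd,d\rangle.$$
*If $\{x_k\}$ has a regular cluster point, then it has finite length and converges to a solution.*

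*Proof* There is $u_k\in\partial h(F(x_k)+F'(x_k)d_k)$ with $F'(x_k)^Tu_k=-B_kd_k$. So $-B_kd_k$ is a subgradient at $x_{k+1}$ of the convex function $x\mapsto h(F(x_k)+F'(x_k)(x-x_k))$. This function differs from $\phi(x)$ by at most $\frac\lambda2\|x-x_k\|^2$. Hence, for every $x$,
$$\phi(x)-\phi(x_{k+1})\ge\frac\lambda2\|d_k\|^2-\mu\|d_k\|\,\|x-x_k\|-\frac\lambda2\|x-x_k\|^2.$$
The choice $x=x_k$ shows that the values are nonincreasing and that $d_k\to0$. The right side is positive when $d_k\ne0$ and $\|x-x_k\|\le\lambda\|d_k\|/(4\mu)$. Thus $\{x_k\}$ is a $(4\mu/\lambda)$-descent sequence.

Let $x^\star$ be a regular cluster point. The vectors $u_k$ are bounded, so a passage to the limit gives $u\in\partial h(F(x^\star))$ with $F'(x^\star)^Tu=0$. By Remark 3.2(4) and regularity, $u=0$. Hence $x^\star$ is a solution, and Corollary 5.3(2) applies. □

In [3–5], quasi-regularity serves as well as regularity. For descent sequences it does not.

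**Example 5.7** Let $F(s,t)=(t,ts,ts^2)$ and $\mathcal C=\{0\}\subset\mathbb R^3$. The vector $(0,-t)$ belongs to $\mathcal D(s,t)$, so $d(0,\mathcal D(x))\le|F(x)|$ for all $x$. Every point is therefore quasi-regular, with constant one. We construct a Lipschitz convex function $h$ with $\operatorname{argmin}h=\{0\}$, and a $4$-descent sequence whose cluster points fill the segment of solutions $[0,1]\times\{0\}$.

For $j\ge0$, let row $j$ consist of the points $(i2^{-j},2^{-j})$, $0\le i\le2^j$. Let $x_k=(s_k,t_k)$ run through the rows in order, alternately from left to right and from right to left. A step starting in row $j$ has length at most $2^{-j}$. Put
$$W_k=\operatorname{conv}\big(\{0\}\cup\{F(x_i):i\ge k\}\big).$$
These sets are compact and nested, and their intersection is $\{0\}$.

Suppose that $F(s,t)\in W_k$ and $t\ne0$. Then $F(s,t)=\sum_{i\ge k}\lambda_iF(x_i)$, a finite sum with $\lambda_i\ge0$ and $\sum\lambda_i\le1$. The weights $\lambda_it_i/t$ define a probability distribution of the numbers $s_i$ with mean $s$ and second moment $s^2$. Its variance is zero, so $s_i=s$ whenever $\lambda_i>0$. Hence $(s,t)$ lies on the vertical segment joining some $x_i$, $i\ge k$, to the axis $t=0$.

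It follows that, if $x_k$ is in row $j$, the closed ball $V_k$ of radius $2^{-j-2}$ about $x_k$ misses $F^{-1}(W_{k+1})$. Thus
$$\gamma_k:=\min_{x\in V_k}d(F(x),W_{k+1})>0.$$
Let $c_1=1$ and $c_{k+2}=c_{k+1}\min\{\frac12,\frac{\gamma_k}5\}$ for $k\ge0$, and define
$$h(y)=\sum_{i\ge1}c_i\,d(y,W_i).$$
This function is convex and Lipschitz, and it vanishes only at $0$. Since $F(x_{k+1})\in W_{k+1}$ and $|F(x_{k+1})|\le2$, every $x\in V_k$ satisfies
$$\phi(x_{k+1})\le2\sum_{i\ge k+2}c_i\le4c_{k+2}<c_{k+1}\gamma_k\le\phi(x).$$
So the values $\phi(x_k)$ decrease, and (5.1) holds with $\xi=4$. Theorem 5.2 and Corollary 5.3(2) are therefore false under quasi-regularity alone.

## 6 Conclusion

Approximate projections onto nested convex sets with a common point have bounded total length in every finite dimension, however large the approximation factor. Under uniform regularity on a large enough ball, this gives convergence of (GNA) with a small fixed radius, with no Kantorovich condition and with an iteration bound independent of the shape of $h$. It also removes the Kurdyka-Łojasiewicz hypothesis from the standard convergence theorem for descent methods, both for convex functions with a minimizer and for convex composite functions at regular cluster points.

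Our constants grow very fast with the dimension, and we have not determined their true order. The results of Section 5 give no rate of convergence. Stationary points with $F(x)\notin\mathcal C$ are never regular and are not covered.

## References

1. Burke, JV, Ferris, MC: A Gauss-Newton method for convex composite optimization. Math. Program. **71**, 179-194 (1995)
2. Li, C, Wang, XH: On convergence of the Gauss-Newton method for convex composite optimization. Math. Program. **91**, 349-356 (2002)
3. Li, C, Ng, KF: Majorizing functions and convergence of the Gauss-Newton method for convex composite optimization. SIAM J. Optim. **18**, 613-642 (2007)
4. Ferreira, OP, Gonçalves, MLN, Oliveira, PR: Convergence of the Gauss-Newton method for convex composite optimization under a majorant condition. SIAM J. Optim. **23**, 1757-1783 (2013)
5. Argyros, IK, Cho, YJ, Hilout, S: On iterative computation of fixed points and optimization. Fixed Point Theory Appl. (2015)
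6. Hu, Y, Li, C, Yang, X: On convergence rates of linearized proximal algorithms for convex composite optimization with applications. SIAM J. Optim. **26**, 1207-1235 (2016)
7. Drusvyatskiy, D, Lewis, AS: Error bounds, quadratic growth, and linear convergence of proximal methods. Math. Oper. Res. **43**, 919-948 (2018)
8. Absil, PA, Mahony, R, Andrews, B: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531-547 (2005)
9. Attouch, H, Bolte, J, Svaiter, BF: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. Math. Program. **137**, 91-129 (2013)
10. Bolte, J, Sabach, S, Teboulle, M: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. **146**, 459-494 (2014)
11. Pauwels, E: The value function approach to convergence analysis in composite optimization. Oper. Res. Lett. **44**, 790-795 (2016)
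12. Bolte, J, Daniilidis, A, Ley, O, Mazet, L: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Am. Math. Soc. **362**, 3319-3363 (2010)
13. Bolte, J, Pauwels, E: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553-603 (2022)
14. Beck, A, Tetruashvili, L: On the convergence of block coordinate descent type methods. SIAM J. Optim. **23**, 2037-2060 (2013)
15. Combettes, PL, Vũ, BC: Variable metric forward-backward splitting with applications to monotone inclusions in duality. Optimization **63**, 1289-1318 (2014)
16. Manselli, P, Pucci, C: Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedic. **38**, 211-227 (1991)
17. Daniilidis, A, David, G, Durand-Cartagena, E, Lemenant, A: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. **25**, 1211-1239 (2015)
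18. Böhm, A, Daniilidis, A: Ubiquitous algorithms in convex optimization generate self-contracted sequences. J. Convex Anal. **29**, 119-128 (2022)
19. Stepanov, E, Teplitskaya, Y: Self-contracted curves have finite length. J. Lond. Math. Soc. **96**, 455-481 (2017)
20. Daniilidis, A, Deville, R, Durand-Cartagena, E: Metric and geometric relaxations of self-contracted curves. J. Optim. Theory Appl. **182**, 81-109 (2019)
21. John, F: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant on His 60th Birthday, pp. 187-204. Interscience, New York (1948)
22. Robinson, SM: Stability theory for systems of inequalities, II. Differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497-513 (1976)
23. Nesterov, Y: Modified Gauss-Newton scheme with worst case guarantees for global performance. Optim. Methods Softw. **22**, 469-483 (2007)
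24. Yudin, N, Gasnikov, A: Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355 (2026)
25. Nesterov, Y, Polyak, BT: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177-205 (2006)
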